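\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}_\beta}
\newcommand{\Cov}{\mathcal{C}_\beta}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the mean-field limit of consensus based sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

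\begin{document}
\maketitle

\begin{abstract}
Consensus based sampling (CBS) is an interacting particle method whose drift and diffusion are given by a weighted mean and a weighted covariance. Ko\ss, Weissmann and Zech proved that its empirical measures converge to the unique weak solution of a nonlinear Fokker-Planck equation. We give a short and self-contained proof of this theorem. It rests on one elementary inequality: when an arbitrary measure is compared with the mean-field law, the coefficients obey a global Lipschitz bound in terms of finitely many averages. The textbook Picard and Gr\"onwall arguments then apply directly, without tightness, stopping times, exceptional events, or moment estimates uniform in the ensemble size. The proof needs four initial moments instead of six, and it also gives the Monte Carlo rate.
\end{abstract}

\section{Introduction}
Consensus based optimization (CBO) \cite{cbo} searches for a minimizer of a cost function $f:\R^d\to\R$ using only evaluations of $f$. A swarm of particles is perturbed by noise and attracted to an average of its positions that favors low costs. For $\beta>0$ and a probability measure $\eta$ on $\R^d$, this average is
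\[
\M(\eta):=\frac{\int x\,w(x)\,\dd\eta(x)}{\int w(x)\,\dd\eta(x)},\qquad w:=e^{-\beta f}.
\]
Much of the theory of such methods concerns the \emph{mean-field limit}, in which the number $J$ of particles tends to infinity. To apply that theory to the algorithm, one has to justify the limit.

\subsection{Consensus based sampling}
The variant introduced in \cite{cbs} shapes the noise with the weighted covariance
\[
\Cov(\eta):=\frac{\int (x-\M(\eta))(x-\M(\eta))^\top w(x)\,\dd\eta(x)}{\int w(x)\,\dd\eta(x)}.
\]
With $\rho^J_t:=\frac1J\sum_{j=1}^J\delta_{\theta^{j,J}_t}$ and independent Brownian motions $W^j$, the particles solve
\begin{equation}\label{eq:particles}
\dd\theta^{j,J}_t=-\big(\theta^{j,J}_t-\M(\rho^J_t)\big)\,\dd t+\sqrt{2\lambda^{-1}\Cov(\rho^J_t)}\,\dd W^j_t,\qquad j=1,\dots,J.
\end{equation}
One takes $\lambda=1$ for optimization and $\lambda=(1+\beta)^{-1}$ for sampling; here $\lambda>0$ is arbitrary. The expected limit is the McKean-Vlasov stochastic differential equation (SDE)
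\begin{equation}\label{eq:mckean}
\dd\bar\theta_t=-\big(\bar\theta_t-\M(\rho_t)\big)\,\dd t+\sqrt{2\lambda^{-1}\Cov(\rho_t)}\,\dd W_t,
\end{equation}
in which $\rho_t$ is the law of $\bar\theta_t$. The classical theory \cite{sznitman} does not cover this limit, because the coefficients are not globally Lipschitz in the measure.

\subsection{Related Work}
The theorem we reprove is \cite[Theorem 3.3]{kwz}, due to Ko\ss, Weissmann and Zech. Their proof extends the compactness method of Huang and Qiu \cite{huangqiu}. It passes through uniform moment estimates, tightness, Skorokhod representation and identification of the limit. It solves \eqref{eq:mckean} by the Leray-Schauder theorem, following \cite{cctt}.

The closest work to ours is that of Gerber, Hoffmann and Vaes \cite{ghv}, who treat CBO and CBS by synchronous coupling. They pass from $\rho^J_t$ to $\rho_t$ through the empirical measure of $J$ independent copies of $\bar\theta_t$, and evaluate the coefficients at this intermediate, random measure. Their argument combines Wasserstein stability estimates for the weighted moments, sampling bounds for ratio estimators, a bound on the probability of an exceptional event, and moment estimates uniform in $J$ to control the error on that event. It covers more cost functions than we consider, as well as $L^p$ errors. Haug \cite{haug} follows the same scheme for recent variants of CBO. Other ways around the missing Lipschitz bound are stopping times \cite{ghv,vaes} and, for well-posedness of mean-field CBO, truncation \cite{baldi}.

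Several of our ingredients come from these works. The coupling is the classical one of McKean and Sznitman \cite{sznitman}. The growth bound in Lemma~\ref{lem:basic}(i) is essentially \cite[Lemma 3.3]{cctt}. The fixed point map on coefficient paths appears in \cite{cctt,kwz}, and uniqueness for the Fokker-Planck equation is reduced to a linear problem in \cite{huangqiu,kwz}. A stability estimate that restricts only one of its two arguments appears in \cite[Corollary 3.3]{ghv}, and \cite[Theorem 2.4]{ghv} already assumes nondegeneracy only at time zero.

\subsection{Our contribution}
The simplification comes from two choices. First, we measure the distance between two measures by the Euclidean distance between two finite vectors of averages, denoted $\Psi(\mu)$ and $\Psi(\nu)$. Stability then reduces to the mean value theorem, and the sampling error to the variance of an average. Second, we compare the coefficients at $\rho^J_t$ directly with those at the deterministic law $\rho_t$. One entry of $\Psi$ records the second moment, and this makes the comparison valid for \emph{every} particle configuration with a deterministic constant (Lemma~\ref{lem:key}). The intermediate empirical measure enters only through $\Psi$, so there is no exceptional event.

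This one lemma takes the place of the four estimates of \cite{ghv} listed above. It also solves \eqref{eq:mckean} by Picard iteration. As a by-product we obtain the rate $J^{-1/2}$ in $L^2$ from four initial moments; the corresponding results for CBO in \cite[Remark 2.7]{ghv} and \cite{haug} require six.

\paragraph{Structure} Section~\ref{sec:particles} contains the assumptions and the basic properties of the particle system. Section~\ref{sec:mfl} states and proves the main theorem. The supporting statements are proved in full in Appendices~\ref{app:A} and~\ref{app:B}. Appendix~\ref{app:C} states the two published results that we quote; they are used only to solve \eqref{eq:particles} for fixed $J$.

\paragraph{Notation} The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, and the resulting Euclidean norm of a tuple. The symmetric $d\times d$ matrices form the space $\mathbb S^d$, and $C\succ0$ means that $C$ is positive definite. The set $\PM(\R^d)$ of probability measures carries the weak topology, and its subset $\PM_p(\R^d)$ of measures with finite $p$-th moment carries the $p$-Wasserstein topology. We write $\mu(\varphi)=\int\varphi\,\dd\mu$, and $\PP^X$ is the law of $X$. Fix $T>0$ and a filtered probability space satisfying the usual conditions. It carries independent $d$-dimensional Brownian motions $W^j$ and independent $\mathcal F_0$-measurable initial values $\xi^j$ with law $\rho_0$. The letter $c$ denotes varying constants that do not depend on $J$ or $t$.

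\section{Well-posedness of the Particle System}\label{sec:particles}
The conditions on the cost function are those of \cite{kwz}.

\begin{assumption}\label{asp:f}
We have $f_*:=\inf f>-\infty$, and there are $L_f,c_u,c_l,M>0$ such that
\begin{enumerate}
\item $|f(x)-f(y)|\le L_f(|x|+|y|)|x-y|$ for all $x,y\in\R^d$,
\item $f(x)-f_*\le c_u(1+|x|^2)$ for all $x\in\R^d$,
\item $f(x)-f_*\ge c_l|x|^2$ whenever $|x|>M$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:init}
The initial law satisfies $\rho_0\in\PM_4(\R^d)$ and $\Cov(\rho_0)\succ0$.
\end{assumption}

In \cite{kwz} it is assumed that $\rho_0\in\PM_6(\R^d)$ and that, for some $\bar\sigma>0$, the solution of \eqref{eq:mckean} satisfies $\Cov(\rho_t)-\bar\sigma\,\mathrm{Id}\succ0$ for all $t\in[0,T]$. Taking $t=0$ shows that these hypotheses imply Assumption~\ref{asp:init}. Assumptions~\ref{asp:f} and~\ref{asp:init} are in force from now on.

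We collect the two nonlinear coefficients in
\[
A(\mu):=\Big(\M(\mu),\sqrt{2\lambda^{-1}\Cov(\mu)}\Big)\in\R^d\times\R^{d\times d}.
\]
They depend on $\mu$ only through the integral of $\Phi(x):=w(x)\,(1,x,xx^\top)$. For $\mu\in\PM_2(\R^d)$ we append one more number to this integral and set
\[
\Psi(\mu):=\big(\mu(\Phi),N(\mu)\big),\qquad N(\mu):=\sqrt{1+\mu(|x|^2)}.
\]
The entry $N$ is not needed to compute $A$. Its purpose is to control the size of $A$.

\begin{lemma}\label{lem:basic}
The function $\Phi$ is bounded and Lipschitz, and $A$ is well defined and continuous on $\PM(\R^d)$. Moreover, there are $\kappa,\ell>0$ such that:
\begin{enumerate}
\item[(i)] $|A(\mu)|\le\kappa N(\mu)$ for all $\mu\in\PM_2(\R^d)$.
\item[(ii)] $|\Psi(\PP^X)-\Psi(\PP^Y)|^2\le\ell\,\E|X-Y|^2$ for square integrable random vectors $X,Y$ on any common probability space.
\item[(iii)] If $\mu^J$ is the empirical measure of $J$ independent samples from $\mu\in\PM_4(\R^d)$, then
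\[
\E|\Psi(\mu^J)-\Psi(\mu)|^2\le\frac{\|\Phi\|_\infty^2+\mu(|x|^4)}{J}.
\]
\end{enumerate}
\end{lemma}

The solvability of the particle system is known \cite{ghv,kwz}. We include a proof for completeness.

\begin{proposition}\label{prop:particles}
For each $J$, the system \eqref{eq:particles} with $\theta^{j,J}_0=\xi^j$ has a unique strong solution, and $\E\sup_{t\le T}|\theta^{j,J}_t|^2<\infty$ for all $j$.
\end{proposition}

We will use only that this expectation is finite, and not how it depends on $J$.

\section{Mean-Field Limit}\label{sec:mfl}
The Fokker-Planck equation (FPE) associated with \eqref{eq:mckean} is
\begin{equation}\label{eq:fpe}
\partial_t\rho=\nabla\cdot\big((x-\M(\rho))\rho+\lambda^{-1}\Cov(\rho)\nabla\rho\big).
\end{equation}
For $(m,\sigma)\in\R^d\times\R^{d\times d}$ put
$\mathcal L_{(m,\sigma)}\varphi:=-(x-m)\cdot\nabla\varphi+\frac12\Tr(\sigma\sigma^\top\nabla^2\varphi)$.

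\begin{definition}\label{def:weak}
A weak solution of \eqref{eq:fpe} with initial law $\rho_0$ is a flow $\eta\in C([0,T];\PM(\R^d))$ such that
\[
\eta_t(\varphi)=\rho_0(\varphi)+\int_0^t\eta_s\big(\mathcal L_{A(\eta_s)}\varphi\big)\,\dd s\qquad\text{for all }\varphi\in C_c^2(\R^d),\ t\in[0,T].
\]
\end{definition}

The definition in \cite{kwz} also requires $\eta\in C([0,T];\PM_2(\R^d))$. We prove existence in that smaller class and uniqueness in the larger one. Thus parts (a) and (b) below contain \cite[Theorem 3.3]{kwz}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asp:f} and~\ref{asp:init} hold, and let $\rho^J_t$ be the empirical measures of the solution of \eqref{eq:particles} with $\theta_0^{j,J}=\xi^j$.
\begin{enumerate}
\item[(a)] The FPE \eqref{eq:fpe} has exactly one weak solution $(\rho_t)_{t\in[0,T]}$ with initial law $\rho_0$. It belongs to $C([0,T];\PM_2(\R^d))$.
\item[(b)] For every $t\in[0,T]$, we have $\PP^{\rho^J_t}\to\delta_{\rho_t}$ weakly in $\PM(\PM(\R^d))$ as $J\to\infty$.
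\item[(c)] For each $j$, equation \eqref{eq:mckean} with data $(\xi^j,W^j)$ has a strong solution $\bar\theta^j$ with marginals $\rho_t$, and
\[
\max_{1\le j\le J}\ \E\sup_{t\le T}|\theta^{j,J}_t-\bar\theta^j_t|^2\le\frac cJ.
\]
\end{enumerate}
\end{theorem}

The proof has the following steps:
\begin{enumerate}
\item We prescribe the coefficients and solve the resulting linear SDE explicitly.
\item We prove a global Lipschitz bound for $A$ when one argument is the law of such a solution.
\item Picard iteration then solves \eqref{eq:mckean}.
\item A Fourier transform shows that every weak solution of \eqref{eq:fpe} comes from \eqref{eq:mckean}.
\item The bound of step 2 and Gr\"onwall's inequality give the convergence.
\end{enumerate}

\subsection{The linear SDE}
Let $a=(m,\sigma)$ be a continuous adapted process in $\R^d\times\R^{d\times d}$ with $\E\int_0^T|a_t|^2\,\dd t<\infty$. The unique solution of $\dd X_t=-(X_t-m_t)\,\dd t+\sigma_t\,\dd W^j_t$ with $X_0=\xi^j$ is
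\begin{equation}\label{eq:linear}
X^{j,a}_t:=e^{-t}\Big(\xi^j+\int_0^te^sm_s\,\dd s+\int_0^te^s\sigma_s\,\dd W^j_s\Big).
\end{equation}
For two such processes $a$ and $b$, the inequalities of Cauchy-Schwarz and Doob and the It\^o isometry give
\begin{equation}\label{eq:linstab}
\E\sup_{s\le t}|X^{j,a}_s-X^{j,b}_s|^2\le\gamma\int_0^t\E|a_s-b_s|^2\,\dd s,\qquad\gamma:=8e^{2T}.
\end{equation}

Let $\cX:=C([0,T];\R^d\times\R^{d\times d})$ be the Banach space of deterministic coefficient paths. For $a\in\cX$ the processes $X^{j,a}$ are independent and identically distributed, and we write $\nu^a_t$ for their law at time $t$. They are continuous in $L^2$, so $\nu^a\in C([0,T];\PM_2(\R^d))$. The stochastic integral in \eqref{eq:linear} is now Gaussian and independent of $\xi^j$. Hence, if $\|a\|_\infty\le R$, then $\nu^a_t$ is the law of
\begin{equation}\label{eq:family}
e^{-t}\xi+u+SZ\qquad\text{for some }u\in\R^d,\ S\in\R^{d\times d}\text{ with }|u|,|S|\le R,
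\end{equation}
where $\xi\sim\rho_0$ and $Z\sim\mathcal N(0,\mathrm{Id})$ are independent. Explicitly, $u=\int_0^te^{s-t}m_s\,\dd s$, and $S$ is the square root of $\int_0^te^{2(s-t)}\sigma_s\sigma_s^\top\dd s$.

\subsection{The Lipschitz estimate}
The next lemma is the core of the argument. Its constant does not depend on $\mu$, which may have a huge second moment, a tiny total weight $\mu(w)$ or a singular covariance.

\begin{lemma}\label{lem:key}
For every $R\ge0$ there is $L_R<\infty$ such that
\[
|A(\mu)-A(\nu^a_t)|\le L_R\,|\Psi(\mu)-\Psi(\nu^a_t)|
\]
for all $\mu\in\PM_2(\R^d)$, all $t\in[0,T]$ and all $a\in\cX$ with $\|a\|_\infty\le R$.
\end{lemma}

The proof distinguishes two cases. Near $\Psi(\nu^a_t)$, the coefficients are smooth functions of $\Psi$. Away from it, the linear growth in Lemma~\ref{lem:basic}(i) is already a Lipschitz bound.

\subsection{Solution of the McKean-Vlasov SDE}
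Define $\cT:\cX\to\cX$ by $(\cT a)_t:=A(\nu^a_t)$; this path is continuous by Lemma~\ref{lem:basic}. If $\cT a=a$, then $X^{j,a}$ is a strong solution of \eqref{eq:mckean}. Lemma~\ref{lem:key} allows us to find such a path by Banach's fixed point theorem.

\begin{proposition}\label{prop:fixed}
The map $\cT$ has exactly one fixed point in $\cX$.
\end{proposition}

\subsection{Uniqueness for the linear FPE}
When the coefficients are prescribed, the characteristic function of a weak solution obeys a scalar linear equation. This gives the following statement.

\begin{lemma}\label{lem:fpe}
For $a\in\cX$, the flow $\nu^a$ is the unique $\eta\in C([0,T];\PM(\R^d))$ such that
\begin{equation}\label{eq:linfpe}
\eta_t(\varphi)=\rho_0(\varphi)+\int_0^t\eta_s(\mathcal L_{a_s}\varphi)\,\dd s\qquad\text{for all }\varphi\in C_c^2(\R^d),\ t\in[0,T].
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
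\begin{proof}
Let $a$ be the fixed point of $\cT$. Put $\rho:=\nu^a$ and $\bar\theta^j:=X^{j,a}$, so that $a_t=A(\rho_t)$ and $\bar\theta^j$ solves \eqref{eq:mckean}.

\emph{Part (a).} The flow $\rho$ lies in $C([0,T];\PM_2(\R^d))$, and it is a weak solution by Lemma~\ref{lem:fpe}. Let $\eta$ be any weak solution. By continuity of $A$, the path $b_t:=A(\eta_t)$ belongs to $\cX$, and Lemma~\ref{lem:fpe} gives $\eta=\nu^b$. Hence $\cT b=b$, so $b=a$ and $\eta=\rho$.

\emph{Part (c).} The process $a^J_t:=A(\rho^J_t)$ is continuous and adapted. By Lemma~\ref{lem:basic}(i) and Proposition~\ref{prop:particles}, the function $D(t):=\E|a^J_t-a_t|^2$ is bounded on $[0,T]$ for fixed $J$. Equation \eqref{eq:particles} says that $\theta^{j,J}=X^{j,a^J}$.

Let $\bar\rho^J_t:=\frac1J\sum_{j=1}^J\delta_{\bar\theta^j_t}$. We apply Lemma~\ref{lem:basic}(ii), for each realization, on the space $\{1,\dots,J\}$ with the uniform distribution. Together with \eqref{eq:linstab}, this gives
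\[
\E|\Psi(\rho^J_t)-\Psi(\bar\rho^J_t)|^2\le\frac\ell J\sum_{j=1}^J\E|\theta^{j,J}_t-\bar\theta^j_t|^2\le\ell\gamma\int_0^tD(s)\,\dd s.
\]
By \eqref{eq:family}, the fourth moments of $\rho_t$ are bounded on $[0,T]$. So Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:sampling}
\varepsilon_J(t):=\E|\Psi(\bar\rho^J_t)-\Psi(\rho_t)|^2\le\frac cJ.
\end{equation}
Now use Lemma~\ref{lem:key} with $\mu=\rho^J_t$ and $R=\|a\|_\infty$:
\begin{equation}\label{eq:gronwall}
D(t)\le L_R^2\,\E|\Psi(\rho^J_t)-\Psi(\rho_t)|^2\le2L_R^2\Big(\ell\gamma\int_0^tD(s)\,\dd s+\varepsilon_J(t)\Big).
\end{equation}
Gr\"onwall's inequality yields $D(t)\le c/J$, and \eqref{eq:linstab} turns this into (c).

\emph{Part (b).} Let $\varphi$ be bounded and Lipschitz. By (c) and the independence of the $\bar\theta^j_t$,
\[
\E|\rho^J_t(\varphi)-\rho_t(\varphi)|^2\le\frac{2\Lip(\varphi)^2}{J}\sum_{j=1}^J\E|\theta^{j,J}_t-\bar\theta^j_t|^2+\frac{2\|\varphi\|_\infty^2}{J}\longrightarrow0.
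\]
Every weak neighborhood of $\rho_t$ contains one defined by finitely many such $\varphi$. Hence $\rho^J_t\to\rho_t$ in probability in $\PM(\R^d)$, and therefore in law.
\end{proof}

\begin{remark}
Parts (a) and (b) remain true with $\PM_2$ in place of $\PM_4$ in Assumption~\ref{asp:init}. Indeed, the fourth moment was used only in \eqref{eq:sampling}. Since $|\sqrt p-\sqrt q|^2\le|p-q|$, we always have
\[
\varepsilon_J(t)\le\|\Phi\|_\infty^2/J+\E\big|\bar\rho^J_t(|x|^2)-\rho_t(|x|^2)\big|.
\]
This is bounded uniformly in $J$ and $t$, and it tends to zero for each $t$ by the law of large numbers in $L^1$. Then \eqref{eq:gronwall} gives $\int_0^TD\le c\int_0^T\varepsilon_J\to0$. By \eqref{eq:linstab}, this suffices for the proof of (b).
\end{remark}

\section{Conclusion}
The coupling argument needs a Lipschitz bound only between the empirical measure and the deterministic limit. For CBS such a bound holds globally, because the coefficients are smooth functions of finitely many averages near the limit and grow linearly away from it. This observation gives both the well-posedness of the limit equation and the convergence of the particle system.

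\appendix

\section{Proofs of Section~\ref{sec:particles}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Assumption~\ref{asp:f} gives
\begin{equation}\label{eq:quadratic}
c_l(|x|^2-M^2)\le f(x)-f_*\le c_u(1+|x|^2)\qquad\text{for all }x\in\R^d.
\end{equation}
On the unit ball around a point $x$, the function $f$ has Lipschitz constant at most $2L_f(1+|x|)$, and $w\le c\,e^{-\beta c_l|x|^2/2}$. So the supremum and the Lipschitz constant of $\Phi$ on this ball are at most $c(1+|x|)^3e^{-\beta c_l|x|^2/2}$. This is bounded in $x$, hence $\Phi$ is bounded and globally Lipschitz. It follows that $\mu\mapsto\mu(\Phi)$ is continuous on $\PM(\R^d)$. So is $A$, because $\mu(w)>0$ and the square root is continuous on positive semidefinite matrices.

(i) Since $w$ is a decreasing function of $f$, we have $(f(x)-f(y))(w(x)-w(y))\le0$. Integrating against $\mu\otimes\mu$ gives Chebyshev's inequality $\mu(fw)\le\mu(f)\mu(w)$. With \eqref{eq:quadratic} we obtain
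\[
|\M(\mu)|^2+\Tr\Cov(\mu)=\frac{\mu(|x|^2w)}{\mu(w)}\le M^2+\frac{\mu(f)-f_*}{c_l}\le\Big(M^2+\frac{c_u}{c_l}\Big)N(\mu)^2.
\]
The claim follows because $|A(\mu)|^2=|\M(\mu)|^2+2\lambda^{-1}\Tr\Cov(\mu)$.

(ii) We have $|\E\Phi(X)-\E\Phi(Y)|\le\Lip(\Phi)\|X-Y\|_{L^2}$. Also $N(\PP^X)=\|(1,X)\|_{L^2}$, so $|N(\PP^X)-N(\PP^Y)|\le\|X-Y\|_{L^2}$. Take $\ell=1+\Lip(\Phi)^2$.

(iii) Since $N\ge1$, we have $|N(\mu^J)-N(\mu)|\le|\mu^J(|x|^2)-\mu(|x|^2)|$. Now apply the variance bound $\E|\mu^J(g)-\mu(g)|^2\le\mu(|g|^2)/J$ to $g=\Phi$ and to $g=|x|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:particles}]
For $\mathbf x=(x^1,\dots,x^J)\in\R^{Jd}$ let $\eta=\frac1J\sum_j\delta_{x^j}$ and $p_j=w(x^j)/\sum_iw(x^i)$. The $p_j$ are positive and locally Lipschitz in $\mathbf x$. Hence $\M(\eta)=\sum_jp_jx^j$ is locally Lipschitz, and so is the $J\times d$ matrix $B$ with rows $\sqrt{p_j}\,(x^j-\M(\eta))^\top$. Since $\Cov(\eta)=B^\top B$, Theorem~\ref{thm:ay} shows that $\sqrt{\Cov(\eta)}$ is locally Lipschitz. The coefficients of \eqref{eq:particles} grow at most linearly in $\mathbf x$ by Lemma~\ref{lem:basic}(i), so Theorem~\ref{thm:sde} applies.
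\end{proof}

\section{Proofs of Section~\ref{sec:mfl}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For $z=(z_0,z_1,z_2,z_3)\in\R\times\R^d\times\mathbb S^d\times\R$ with $z_0>0$, put $C(z):=z_2/z_0-z_1z_1^\top/z_0^2$, so that $\Cov(\mu)=C(\Psi(\mu))$. The square root is smooth on positive definite matrices. Therefore
\[
F(z):=\Big(z_1/z_0,\sqrt{2\lambda^{-1}C(z)}\Big)
\]
is smooth on the open set $U:=\{z:z_0>0,\ C(z)\succ0\}$, and $A(\mu)=F(\Psi(\mu))$ whenever $\Psi(\mu)\in U$.

Let $K$ be the set of all $\Psi(\PP^Y)$ with $Y=e^{-t}\xi+u+SZ$, $t\in[0,T]$ and $|u|,|S|\le R$. By Lemma~\ref{lem:basic}(ii), $K$ is a continuous image of a compact set of parameters $(t,u,S)$, so it is compact. We claim that $K\subset U$. Since $w>0$, the matrix $\Cov(\eta)$ is singular exactly when $x\mapsto v\cdot x$ is $\eta$-almost surely constant for some $v\ne0$. Thus Assumption~\ref{asp:init} and the independence of $\xi$ and $Z$ give
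\[
\Var(v\cdot Y)\ge e^{-2t}\Var(v\cdot\xi)>0\qquad\text{for all }v\neq0,
\]
which proves the claim. Choose $r>0$ such that the closed $r$-neighborhood $K_r$ of $K$ lies in $U$, and let $N_*:=\max_{z\in K}z_3$.

Now let $\nu=\nu^a_t$ and $\delta:=|\Psi(\mu)-\Psi(\nu)|$. By \eqref{eq:family} we have $\Psi(\nu)\in K$. If $\delta\le r$, the segment from $\Psi(\nu)$ to $\Psi(\mu)$ lies in the compact set $K_r$, so
\[
|A(\mu)-A(\nu)|\le\delta\,\max_{K_r}\|\nabla F\|.
\]
If $\delta>r$, then Lemma~\ref{lem:basic}(i) and the inequality $N(\mu)\le N(\nu)+\delta$ give
\[
|A(\mu)-A(\nu)|\le\kappa\big(N(\mu)+N(\nu)\big)\le\kappa(2N_*+\delta)\le\kappa\Big(\frac{2N_*}{r}+1\Big)\delta.
\]
Take for $L_R$ the larger of the two constants.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $a,b\in\cX$ with $\|a\|_\infty\le R$. Lemma~\ref{lem:key}, Lemma~\ref{lem:basic}(ii) and \eqref{eq:linstab} give
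\begin{equation}\label{eq:picard}
|(\cT a)_t-(\cT b)_t|^2\le L_R^2\ell\gamma\int_0^t|a_s-b_s|^2\,\dd s.
\end{equation}
By Gr\"onwall's inequality there is at most one fixed point.

Lemma~\ref{lem:basic}(i) and \eqref{eq:linstab} with $b=0$ give a constant $c_0>0$ such that, for all $a\in\cX$,
\[
|(\cT a)_t|^2\le\kappa^2\big(1+\E|X^{1,a}_t|^2\big)\le c_0\Big(1+\int_0^t|a_s|^2\,\dd s\Big).
\]
Hence $\cT$ maps the nonempty closed set $\{a\in\cX:|a_t|^2\le c_0e^{c_0t}\text{ for all }t\}$ into itself. On this set \eqref{eq:picard} holds with $R^2=c_0e^{c_0T}$, and iterating it yields
\[
\|\cT^na-\cT^nb\|_\infty^2\le\frac{(L_R^2\ell\gamma T)^n}{n!}\,\|a-b\|_\infty^2.
\]
So some power of $\cT$ is a contraction on this set, and $\cT$ has a fixed point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fpe}]
Write $a=(m,\sigma)$. It\^o's formula shows that $\nu^a$ satisfies \eqref{eq:linfpe}. Let $\eta$ be any solution. For $\varphi\in C_c^\infty(\R^d)$ put $\varphi_r(x):=\varphi(e^rx)$ and $h(s,r):=\eta_s(\varphi_r)$. Then
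\[
\partial_sh=\eta_s(\mathcal L_{a_s}\varphi_r),\qquad\partial_rh=\eta_s(x\cdot\nabla\varphi_r).
\]
Both right-hand sides are jointly continuous, because $\eta$ is weakly continuous and the integrands depend continuously on $(s,r)$ in the supremum norm. We may therefore differentiate $h(s,s)$ by the chain rule. The terms $x\cdot\nabla\varphi_s$ cancel, leaving
\[
\eta_t(\varphi_t)=\rho_0(\varphi)+\int_0^t\eta_s\Big(m_s\cdot\nabla\varphi_s+\tfrac12\Tr(\sigma_s\sigma_s^\top\nabla^2\varphi_s)\Big)\,\dd s.
\]
Fix $k\in\R^d$ and $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ near the origin. Apply this identity to the real and imaginary parts of $\varphi(x)=\chi(x/n)e^{ik\cdot x}$. As $n\to\infty$, these functions and their first two derivatives converge pointwise and remain uniformly bounded. By dominated convergence, $g(t):=\int\exp(ie^tk\cdot x)\,\dd\eta_t(x)$ satisfies
\[
g(t)=\rho_0(e^{ik\cdot x})+\int_0^t\Big(ie^sk\cdot m_s-\tfrac12e^{2s}|\sigma_s^\top k|^2\Big)g(s)\,\dd s.
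\]
This scalar linear equation has only one continuous solution. Since $k$ is arbitrary, $\rho_0$ and $a$ determine the characteristic function of $\eta_t$. Hence $\eta=\nu^a$.
\end{proof}

\section{Additional results used in the proof}\label{app:C}
The following two results are used only in Proposition~\ref{prop:particles}.

\begin{theorem}[{\cite[Section 2.3]{mao}}]\label{thm:sde}
Consider an It\^o SDE in $\R^n$ whose coefficients are locally Lipschitz and grow at most linearly. For every square integrable $\mathcal F_0$-measurable initial value it has a unique strong solution $X$ on $[0,T]$, and $\E\sup_{t\le T}|X_t|^2<\infty$.
\end{theorem}

\begin{theorem}[\cite{ay}]\label{thm:ay}
Real matrices $B_1,B_2$ of the same size satisfy, in the Frobenius norm,
\[
\Big|\sqrt{B_1^\top B_1}-\sqrt{B_2^\top B_2}\Big|\le\sqrt2\,|B_1-B_2|.
\]
\end{theorem}

The rectangular case follows from the square case by padding with zeros.

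\end{document}
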